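# A BISECTION ALGORITHM FOR STATIONARY POINT PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamamoto's path following algorithm finds a stationary point of an affine function $f(x)=Dx+c$ on a polytope $\Omega\subseteq R^n$ in finitely many iterations. For fixed $n$ and $m$ constraints, its worst case is $\Theta(m^{\lfloor n/2\rfloor})$ iterations, the order of the largest possible number of faces. We give a deterministic algorithm which, for fixed $n$, finds an exact stationary point in $O(m\log m+m^{\lfloor (n-1)/2\rfloor})$ arithmetic operations. Neither monotonicity nor nondegeneracy is assumed. For every even $n\ge4$ the exponent is one less than that of face enumeration, and for $n=4$ the bound is $O(m\log m)$. For odd $n$ the two exponents agree. The same bound holds for convex hulls of $m$ points and for Nash equilibria of $n\times m$ bimatrix games. When $D$ is symmetric and $\Omega$ is given by inequalities, a randomized algorithm needs $O(m^{1+\lfloor n/2\rfloor/2})$ expected operations.

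## 1. Introduction

Consider a nonempty polytope $\Omega=\{x\in R^n: a^i\cdot x\le b_i \text{ for } i\in M\}$ with $m=|M|$, and an affine function $f(x)=Dx+c$. A point $\hat x\in\Omega$ is *stationary* if

(1.1) $\quad f(\hat x)\cdot(x-\hat x)\ge0$ for all $x\in\Omega$.

Finding such a point is the stationary point problem, also called the affine variational inequality. Kuhn-Tucker points of quadratic programs on polytopes and equilibria of bimatrix games are special cases.

Eaves [11] solved the problem by adapting the method of Lemke [16]. Yamamoto [23] gave a path following algorithm which starts at any $w\in\Omega$ and handles only $n+1$ equations. His main result, Theorem 4.11 there, states that it reaches a stationary point in finitely many iterations, whatever $D$ is. Dai and Talman [10] and Kim, Huber and Ferris [15] developed finite pivoting methods for unbounded polyhedra. When $n$ is part of the input, the problem is PPAD-hard by Chen, Deng and Teng [9]. Faster methods for approximate solutions have recently been obtained under additional assumptions, such as the Minty condition [4] or random perturbation of the data [5].

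When $n$ is fixed, linear and convex quadratic programs can be solved in $O(m)$ operations (Megiddo [21]). Random sampling extends this to certain complementarity problems with unique solutions [14]. For arbitrary $D$, the best bound we know comes from examining every face of $\Omega$. By McMullen [20] and Chazelle [7], this takes $O(m\log m+m^{\lfloor n/2\rfloor})$ operations. The corresponding method for $n\times m$ bimatrix games enumerates the vertices of an $n$-dimensional polytope [6].

We strengthen Yamamoto's theorem under its original hypotheses. For fixed $n$, an exact stationary point of any affine function on any polytope can be found deterministically in

(1.2) $\quad O(m\log m+m^{\lfloor (n-1)/2\rfloor})$

operations. The problem in dimension $n$ thus costs no more than face enumeration in dimension $n-1$. The bound falls from $m^2$ to $m\log m$ for $n=4$, from $m^3$ to $m^2$ for $n=6$, and by a factor $m$ for every larger even $n$. For odd $n$ it is no improvement. When $D$ is symmetric, we roughly halve the exponent for large $n$ of either parity.

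The algorithm uses a system of paths like Yamamoto's but does not trace them. The number of path ends in a convex region has the same parity as the number of times the paths cross its boundary. These crossings lie in $(n-1)$-dimensional sections of $\Omega$ and can be counted there. So we can shrink the region repeatedly, discarding a fixed fraction of the constraints in each round.

The parity argument for complementary paths is Lemke's [16], and the discarding of constraints follows Megiddo [21]. Bisection guided by a boundary count was used by Chen and Deng [8] for fixed points on grids and by Friedl, Ivanyos, Santha and Verhoeven [13] for Sperner's lemma. The closest analogue we know is the ham-sandwich algorithm of Lo, Matoušek and Steiger [17], which also saves a dimension by combining parity with pruning. Our contribution is to carry this out for complementary paths on a polytope whose faces are never listed.

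Section 2 collects the geometric tools. Section 3 introduces the paths and proves the parity formula. Section 4 presents the algorithm and the main theorem. Section 5 shows that Yamamoto's algorithm does not attain (1.2) for even $n\ge4$. Section 6 treats symmetric matrices, and Section 7 contains remarks.

## 2. Face Enumeration, Cuttings and Symbolic Perturbation

Throughout, $n\ge2$ is fixed and implied constants may depend on $n$. An *operation* is an arithmetic operation or a comparison of real numbers. Inequalities with $a^i=0$ are deleted. We write

$$T(N)=N\log N+N^{\lfloor (n-1)/2\rfloor}.$$

Hyperplanes are in *general position* if every subfamily with a common point has linearly independent normals. A nonempty polytope defined by such hyperplanes is full-dimensional and simple, and the codimension of each face is the number of its active constraints.

**Theorem 2.1** ([21], [20], [7]). Let $k$ be fixed.

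(a) A linear program with $N$ constraints in $R^k$ can be solved in $O(N)$ operations.

(b) A polytope defined by $N$ inequalities in $R^k$ has $O(N^{\lfloor k/2\rfloor})$ faces. If the hyperplanes are in general position, one can detect emptiness, or list all faces together with their facets, in $O(N\log N+N^{\lfloor k/2\rfloor})$ operations.

In the next theorem a *simplex* is an intersection of at most $n+1$ closed half spaces with nonempty interior. It may be unbounded.

**Theorem 2.2** (cutting theorem; see [19]). Given $N$ hyperplanes in $R^n$, one can compute in $O(N)$ operations a cover of $R^n$ by $O(1)$ simplices, the interior of each of which meets at most $N/2$ of the hyperplanes. The simplices are obtained by triangulating the arrangement of $O(1)$ of the given hyperplanes.

Put $N_0=n2^{n+3}$. We need the following version for closed cells.

**Lemma 2.3.** Suppose that $N\ge N_0$ hyperplanes are in general position. Let $H_1,\dots,H_g$, with $g=O(1)$, be the hyperplanes bounding the simplices of Theorem 2.2, each translated by a sufficiently small amount. Choose one closed side of each $H_l$. Then the intersection $C$ of the chosen sides meets at most $3N/4$ of the given hyperplanes.

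*proof.* An inconsistent system of linear inequalities stays inconsistent under small changes of its right side. It therefore suffices to treat the untranslated hyperplanes.

Suppose $C\neq\emptyset$. Take a relative interior point $z$ of $C$ and a simplex $\Delta$ containing $z$. Each hyperplane bounding $\Delta$ has $C$ on one side, and contains $C$ if it contains $z$. Hence $C\subseteq\Delta$.

A given hyperplane which meets $\Delta$ but not its interior contains a nonempty face of $\Delta$. There are at most $2^{n+1}$ such faces, and by general position each lies in at most $n$ given hyperplanes. So $C$ meets at most $N/2+n2^{n+1}\le3N/4$ of them. //

We remove degeneracy by symbolic perturbation [12, 24]. Certain data are increased by positive infinitesimals $\varepsilon_1,\varepsilon_2,\dots$, each smaller than every positive quantity formed from real numbers and its predecessors. The sign of a polynomial in the $\varepsilon$'s is that of its dominant term.

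The algorithms quoted above use their data through signs of polynomials of bounded degree in the coefficients of boundedly many hyperplanes. Every hyperplane to which we apply them is determined by boundedly many input constraints and infinitesimals. Each sign test therefore still costs $O(1)$ operations. Only finitely many signs matter, so in proofs we may regard the $\varepsilon$'s as real numbers chosen successively small enough.

## 3. The Paths and Their Parity

Let $P=\{x\in R^n:a^i\cdot x\le b_i \text{ for } i\in M\}$ be a nonempty polytope. Let $D$ be an $n\times n$ matrix, and let $c$, $d$ and $p^i$ $(i\in M)$ be vectors in $R^n$. We denote by $\Gamma$ the solution set of

$$
(3.1)\qquad
\begin{aligned}
&Dx+c+td+\sum_{i\in M}\mu_ip^i=0,\\
&a^i\cdot x+s_i=b_i\quad(i\in M),\\
&t\ge0,\qquad \mu_i\ge0,\quad s_i\ge0,\quad \mu_is_i=0\quad(i\in M).
\end{aligned}
$$

If $P=\Omega$ and $p^i=a^i$, the solutions with $t=0$ give exactly the stationary points. Other choices of $p^i$ will serve for convex hulls and games. A point of $\Gamma$ is said to *lie in* a subset of $R^n$ if its $x$-part does.

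The first two lines of (3.1) are $n+m$ linear equations in $x$ and the $2m+1$ *signed variables* $t,\mu_i,s_i$. We call the system *regular* if the following conditions hold.

(3.2) The hyperplanes $a^i\cdot x=b_i$ are in general position.

(3.3) Whenever the linear equations have a solution in which a given set of signed variables vanishes, the columns of all the other variables, including $x$, have rank $n+m$.

These conditions fail only when $(b,c)$ belongs to a finite union of proper subspaces. Thus adding distinct infinitesimals to the components of $b$ and $c$ makes the system regular. The polytope remains nonempty and bounded. We assume regularity in the rest of this section.

At a point of $\Gamma$ at least $m$ signed variables vanish, and by (3.3) at most $m+1$ do. If $m+1$ vanish, we call the point a *node*. For $I\subseteq M$, let $L(I)$ be the solution set of the linear equations with $s_i=0$ for $i\in I$ and $\mu_i=0$ for $i\notin I$. Put $\Gamma(I)=\Gamma\cap L(I)$. The nonempty sets $\Gamma(I)$ are the *pieces* of $\Gamma$.

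**Lemma 3.1.** If $\Gamma(I)\ne\emptyset$, then $L(I)$ is a line and $\Gamma(I)$ is a segment of positive length or a half line. Its end-points are exactly the nodes on it, and $x$ is constant on a half line. A node with $t>0$ belongs to exactly two pieces. Every other point of $\Gamma$ belongs to exactly one.

*proof.* The equations of $L(I)$ have $n+m+1$ unknowns and rank $n+m$, so $L(I)$ is a line. The remaining $m+1$ signed variables are affine functions on it. By (3.3), each has at most one zero and no two have a common zero. Hence the set where all are nonnegative is an interval of positive length, whose end-points are exactly its points where one of them vanishes.

If $x$ varies on $L(I)$, the interval is bounded because $P$ is. If $x$ is constant, some signed variable varies, so the interval is not the whole line.

At a node with $t>0$, exactly one index $i$ has $\mu_i=s_i=0$. This index may be placed in $I$ or outside it, and all other choices are forced. At any other point of $\Gamma$, exactly one member of each pair $(\mu_i,s_i)$ vanishes, which determines $I$. //

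An *end* of $\Gamma$ is either a node with $t=0$ or a half line. By Lemma 3.1 every end has a well defined position $x\in P$.

A finite family of hyperplanes of $R^n$ is a family of *cuts* if

(3.4) together with the hyperplanes $a^i\cdot x=b_i$, it is in general position;

(3.5) no node lies on a cut, and no point of $\Gamma$ lies on two cuts.

Every piece contains a node. By (3.5), a cut therefore carries at most one point of each piece and no point of a half line. In particular, only finitely many points of $\Gamma$ lie on cuts. It follows that all but finitely many translates of any further hyperplane can be added to the family. Translation by a new infinitesimal achieves this.

Given a family of cuts, a *region* $R$ is the intersection of one open side of each cut. We write $\bar R$ for the intersection of the corresponding closed sides. A *crossing* of $R$ is a point of $\Gamma$ lying in $\bar R\setminus R$.

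**Theorem 3.2.** The number of ends lying in a region $R$ is congruent modulo 2 to the number of crossings of $R$.

*proof.* A crossing is an interior point of a bounded piece and lies on exactly one cut. The affine function defining that cut changes sign there, while the other inequalities defining $R$ are strict. Thus a bounded piece enters or leaves $R$ at each of its crossings, and nowhere else. The number of its end-points in $R$ therefore has the parity of the number of its crossings. A half line has no crossing, and its single end-point lies in $R$ exactly when the half line does.

Now count the pairs consisting of a piece and one of its end-points in $R$. Modulo 2, their number is the number of crossings plus the number of half lines in $R$. By Lemma 3.1 it is also, modulo 2, the number of nodes in $R$ with $t=0$. Comparing the two counts proves the theorem. //

With no cuts we have $R=R^n$, so the total number of ends is even.

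## 4. The Algorithm

Suppose that (3.1) is regular and that one end $e^0$, at position $x^0$, is known. We look for another end. The algorithm maintains a region $R$ and a set $N\subseteq M$ such that

(4.1) $R$ contains an odd number of ends other than $e^0$,

(4.2) $a^i\cdot x<b_i$ for all $x\in\bar R$ and all $i\in M\setminus N$.

The saving of one dimension comes from the next lemma.

**Lemma 4.1.** If $R$ is defined by $j$ cuts and (4.2) holds, the crossings of $R$ can be counted in $O(j\,T(|N|+j))$ operations.

*proof.* Each crossing lies on exactly one cut, so we treat the cuts separately. For a cut $H$ put $Q=P\cap\bar R\cap H$. By (4.2), $Q$ is defined within the $(n-1)$-dimensional space $H$ by the constraints in $N$ and the other $j-1$ cuts. By (3.4) their hyperplanes in $H$ are in general position. Theorem 2.1 lists the faces of $Q$ in $O(T(|N|+j))$ operations.

Consider a face $G$ of $Q$, possibly $Q$ itself, whose active set contains none of the other cuts. Let $I\subseteq N$ be this active set, and form the square system

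$$
(4.3)\qquad Dx+c+td+\sum_{i\in I}\mu_ip^i=0,\qquad a^i\cdot x=b_i\ \ (i\in I),\qquad x\in H.
$$

It has at most $2n$ equations. We count $G$ if (4.3) is nonsingular and its solution satisfies $t\ge0$, $\mu\ge0$ and $x\in G$. Such a solution is a crossing in $\Gamma(I)$.

Conversely, a crossing on $H$ is not a node. So it belongs to a unique piece $\Gamma(I)$ and has $s_i>0$ for $i\notin I$. It lies on no other cut, and hence lies in the relative interior of the face of $Q$ with active set $I$. The line $L(I)$ has exactly one point on $H$, so (4.3) is nonsingular. Every crossing on $H$ is therefore counted exactly once.

It remains to bound the cost of the tests $x\in G$. The solution of (4.3) is in the affine hull of $G$, so only the inequalities defining the facets of $G$ need checking. Since $Q$ is simple, each face is a facet of at most $n-1$ faces. The total cost of the tests is thus proportional to the number of faces of $Q$. //

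The algorithm is as follows.

```
     program other_end;
     begin
{1}  R:=R^n; N:=M;
{2}  while |N| > N_0 do
       begin
{3}    compute H_1,...,H_g of Lemma 2.3 for the hyperplanes indexed by N;
       C:=R^n;
       for l:=1 to g do
         begin
{4}      translate H_l by a new infinitesimal and add it to the cuts;
         let H+ and H- be its open sides;
{5}      count:=number of crossings of R ∩ H+;
         if x^0 ∈ R ∩ H+ then count:=count+1;
{6}      if count is odd then S:=H+ else S:=H-;
         R:=R ∩ S; C:=C ∩ closure(S)
         end;
{7}    N:={i ∈ N : the hyperplane a^i·x=b_i meets C}
       end;
{8}  examine Γ(I) for all I ⊆ N and return an end in R other than e^0
     end.
```

**Lemma 4.2.** Given a regular system (3.1) and one of its ends, the algorithm returns another end in $O(T(m))$ operations.

*proof.* Conditions (4.1) and (4.2) hold after Step 1, since the total number of ends is even. By Theorem 3.2, the count in Step 5 has the parity of the number of ends other than $e^0$ in $R\cap H^+$. No end lies on a cut, so Step 6 preserves (4.1). Shrinking $R$ preserves (4.2).

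At Step 7, the convex set $C$ contains $\bar R$, and by (4.1) it contains a point of $P$. A constraint whose hyperplane misses $C$ therefore holds strictly on all of $C$. So Step 7 preserves (4.2) too.

By Lemma 2.3, each round of the while loop removes at least a quarter of $N$. Hence there are $O(\log m)$ rounds. In round $r$ we have $|N|\le(3/4)^{r-1}m$, and $R$ is defined by $O(r)$ cuts. Steps 3 and 7 cost $O(|N|)$, because $C$ is defined by $O(1)$ inequalities. Step 5 is executed $O(1)$ times in a round. By Lemma 4.1 the total cost of the loop is

$$
\sum_{r=1}^{O(\log m)}O\big(r(3/4)^rT(m)+r\,T(r)\big)=O(T(m)).
$$

At Step 8, condition (4.2) shows that every piece with a point in $R$ has $I\subseteq N$. There are $O(1)$ such sets $I$. For each of them, the part of $\Gamma(I)$ in $R$ is the interval of $L(I)$ defined by $x\in R$, $t\ge0$, $\mu\ge0$ and $s_i\ge0$ $(i\in N)$. It is computed in $O(\log m)$ operations. The ends in $R$ are the points of these intervals with $t=0$ and the intervals which are unbounded. By (4.1) one of them differs from $e^0$. //

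The next lemma returns from the perturbed data to the given data.

**Lemma 4.3.** Suppose that a system (3.1) with real data has been made regular by perturbing $b$ and $c$.

(a) Setting the infinitesimals to zero in a node of $\Gamma(I)$ with $t=0$ gives a solution of the unperturbed system with $t=0$, $s_i=0$ for $i\in I$, and $\mu_i=0$ for $i\notin I$.

(b) The direction of a half line $\Gamma(I)$ gives real numbers $\tau\ge0$ and $\nu_i\ge0$ $(i\in I)$, not all zero, such that $\tau d+\sum_{i\in I}\nu_ip^i=0$.

*proof.* By (3.3), the node solves a nonsingular system with a real coefficient matrix. It is therefore an affine function of the infinitesimals. Passing to the constant term preserves equations and weak inequalities, which gives (a). The direction of $L(I)$ does not depend on $(b,c)$, and on a half line both $x$ and $s$ are constant. This gives (b). //

We can now prove the main theorem.

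**Theorem 4.4.** Let $n\ge2$ be fixed. Let $\Omega\subseteq R^n$ be a nonempty polytope, given either by $m$ linear inequalities or as the convex hull of $m$ points, and let $f$ be any affine function. Then an exact stationary point can be found deterministically in $O(m\log m+m^{\lfloor(n-1)/2\rfloor})$ operations.

*proof.* Suppose first that $\Omega$ is given by inequalities. Perturb $b$ and $c$, let $P$ be the perturbed polytope, and put $p^i=a^i$. Find a vertex $v$ of $P$ by linear programming. Let $I_0$ be its active set and put $d=-\sum_{i\in I_0}a^i$. On $L(I_0)$ we have $x=v$ and $\mu_i=t+\text{const}$ for $i\in I_0$. Thus $\Gamma(I_0)$ is a half line, which we take as $e^0$.

There is no other half line. Indeed, suppose $\Gamma(I)$ is one, at position $x$. The vectors $a^i$ $(i\in I)$ are independent, so $\tau>0$ in Lemma 4.3(b). Then $-d$ is a nonnegative combination of normals active at $x$, and $x$ maximizes $-d\cdot x$ over $P$. Hence $x=v$ and $I\subseteq I_0$. The representation of $-d$ by the normals in $I_0$ is unique and has positive coefficients, so $I=I_0$.

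The algorithm therefore returns a node with $t=0$. By Lemma 4.3(a) we obtain $x\in\Omega$ such that $-f(x)$ is a nonnegative combination of normals active at $x$. This implies (1.1).

Suppose next that $\Omega=\mathrm{conv}\{v^1,\dots,v^m\}$. In $O(m)$ operations choose an affine basis of $\Omega$ among these points and move its barycenter to the origin. Let the columns of $W$ form a basis of the linear span of the translated polytope. Writing $x=Wz$ and replacing $f$ by $W^{t}f(Wz)$ gives an equivalent problem in at most $n$ dimensions, with the origin in the interior. The problem is trivial in dimensions 0 and 1. So we may assume that $0$ is an interior point of $\Omega$.

Apply (3.1), with variable $y$, to the polar polytope $P=\{y:v^i\cdot y\le1 \text{ for all } i\}$, taking as its first line

$$y+tf(0)+\sum_i\mu_if(v^i)=0.$$

After perturbation, $\Gamma(\emptyset)$ contains exactly one node with $t=0$, which we take as $e^0$.

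If the algorithm returns a half line, Lemma 4.3(b) shows that the point $\sum_i\nu_iv^i/(\tau+\sum_i\nu_i)$ of $\Omega$ is a zero of $f$, and hence stationary.

Otherwise it returns a node of $\Gamma(I)$ with $t=0$ and $I\ne\emptyset$. In the solution given by Lemma 4.3(a) we have $v^i\cdot y=1$ for $i\in I$. Thus $y\neq0$, and consequently $\mu\ne0$. Put $x=\sum_i\mu_iv^i/\sum_i\mu_i$. Then $f(x)=-y/\sum_i\mu_i$, and $y\cdot x=1\ge y\cdot z$ for every $z\in\Omega$. So $x$ is stationary.

In both cases Lemma 4.2 gives the bound. //

**Corollary 4.5.** For fixed $n\ge2$, an exact Nash equilibrium of any $n\times m$ bimatrix game can be found deterministically in $O(m\log m+m^{\lfloor(n-1)/2\rfloor})$ operations.

*proof.* By adding constants we may assume that the payoff matrices $A$ and $B$ are positive. Denote their columns by $A_j$ and $B_j$, and the vector of ones by $\mathbf 1$. Let

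$$P=\{x\in R^n:x\ge0,\ B_j\cdot x\le1 \text{ for all } j\}.$$

Attach a multiplier $u_i$ to $x_i\ge0$ and a multiplier $y_j$ to $B_j\cdot x\le1$. As the first line of (3.1) take

$$-\mathbf 1+t\mathbf 1+u+Ay=0.$$

Lemma 4.3(b) shows that the perturbed system has no half line. Let $I_0$ be the set of the $n$ sign constraints on $x$. The solution $x=0$, $y=0$, $u=\mathbf 1$, $t=0$ gives, after perturbation, the only node of $\Gamma(I_0)$ with $t=0$. Take it as $e^0$.

The algorithm returns a node with $t=0$ in some $\Gamma(I)$ with $I\ne I_0$. Apply Lemma 4.3(a). If $x=0$, then $I\subseteq I_0$, so $y=0$ and $u=\mathbf 1$, which forces $I=I_0$. Hence $x\ne0$.

We have $Ay\le\mathbf 1$, with equality in row $i$ whenever $x_i>0$. In particular $y\neq0$. We also have $B_j\cdot x\le1$, with equality whenever $y_j>0$. Normalizing $x$ and $y$ to probability vectors gives an equilibrium. //

## 5. Comparison with Path Following

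For a face $F$ of $\Omega$, let $F^*$ be the cone generated by its active normals, and let $wF$ be the convex hull of $w$ and $F$. Yamamoto's algorithm follows a continuous path of points $(x,-f(x))$ from $x=w$ to a stationary point. Each iteration traces the intersection of this path with one cell $wF\times F^*$, and no cell occurs twice. By Theorem 2.1(b) there are $O(m^{\lfloor n/2\rfloor})$ iterations.

To see that this order is attained, we use a theorem of Amenta and Ziegler [3]: for fixed $n\ge2$ there are $n$-polytopes with at most $m$ facets which have a planar projection with $\Theta(m^{\lfloor n/2\rfloor})$ vertices.

**Theorem 5.1.** Let $\Omega$ be one of these polytopes. For every starting point $w\in\Omega$ there is an affine function, satisfying the nondegeneracy assumption of [23], on which Yamamoto's algorithm makes $\Theta(m^{\lfloor n/2\rfloor})$ iterations.

*proof.* Choose coordinates in which the projection is $x\mapsto(x_1,x_2)$. After replacing $x_2$ by $-x_2$ if necessary, at least half the vertices of the polygon are unique minimizers of functions of the form $\theta x_1+x_2$. So there are $\theta_1<\dots<\theta_K$, with $K=\Theta(m^{\lfloor n/2\rfloor})$, whose minimizing faces $F_1,\dots,F_K$ in $\Omega$ project onto distinct vertices. These faces are pairwise disjoint. On $F_j$ the coordinate $x_1$ has a constant value $\alpha_j$, and $\alpha_1>\dots>\alpha_K$.

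Put $h=\lfloor K/2\rfloor$ and choose $\alpha\in(\alpha_{h+1},\alpha_h)$ with $\alpha\ne w_1$. Let $\theta(x)=\kappa(x_1-\alpha)$, where $\kappa>0$ is so large that

$$\kappa(\alpha_{h+1}-\alpha)<\theta_1,\qquad \kappa(\alpha_h-\alpha)>\theta_K,\qquad \theta(w)\notin[\theta_1,\theta_K].$$

Let $e_1,e_2$ be the first two unit vectors and define $f(x)=\theta(x)e_1+c'$. Choose $c'$ so close to $e_2$ that, for each $j$, all minimizers of $\theta_jx_1+c'\cdot x$ lie in $F_j$. Almost every such $c'$ satisfies the nondegeneracy assumption.

A stationary point $\hat x$ minimizes $\theta(\hat x)x_1+c'\cdot x$ over $\Omega$. The first coordinate of a minimizer cannot increase when its coefficient increases. Hence $\theta(\hat x)>\theta_{h+1}$ would give $\hat x_1\le\alpha_{h+1}$, and so $\theta(\hat x)<\theta_1$, a contradiction. In the same way $\theta(\hat x)<\theta_h$ is impossible.

Along the traced path, $\theta(x)$ therefore moves continuously from outside $[\theta_1,\theta_K]$ into $[\theta_h,\theta_{h+1}]$. It takes at least $h$ of the values $\theta_j$. If it takes the value $\theta_j$ in the cell $wF\times F^*$, then $F\subseteq F_j$. Since the $F_j$ are disjoint, at least $h$ different cells are traced. //

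## 6. Symmetric Matrices

Let $D$ be symmetric, so that $f$ is the gradient of $q(x)=\frac12x\cdot Dx+c\cdot x$. We do not assume that $q$ is convex. We combine the method of Aldous [2], which starts a descent from the best of many random samples, with the observation behind Seidel's proof [22] of the asymptotic upper bound theorem.

Let $\Omega$ be given by inequalities, and perturb $b$ so that (3.2) holds. For $I\subseteq M$ put

$$E(I)=\{x:a^i\cdot x=b_i \text{ for } i\in I\},\qquad F(I)=\Omega\cap E(I).$$

Call $I$ *good* if $E(I)\ne\emptyset$, $q$ is strictly convex on $E(I)$, and its minimizer $x(I)$ on $E(I)$ belongs to $\Omega$. The *value* of a good set is $q(x(I))$. The active set of a vertex is good, and for $|I|\le n$ goodness can be tested in $O(m)$ operations.

**Lemma 6.1.** Given a good set $I$, in $O(m)$ operations one can either verify that $x(I)$ is stationary or find a good set of smaller value.

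*proof.* Minimize $f(x(I))\cdot z$ over $z\in\Omega$. If $x(I)$ is not stationary, minimizing $q$ on the segment from $x(I)$ to the optimal $z$ gives $x\in\Omega$ with $q(x)<q(x(I))$.

Put $J=\emptyset$ and repeat the following step, keeping $x\in F(J)$. If $J$ is good, stop; its value is at most $q(x)$. If $J$ is not good but $q$ is strictly convex on $E(J)$, move $x$ toward the minimizer on $E(J)$, which is outside $\Omega$. Otherwise choose $u\ne0$ parallel to $E(J)$ with $u\cdot Du\le0$, give it the sign for which $f(x)\cdot u\le0$, and move along $u$.

In both moves $q$ does not increase, and the motion is blocked by some constraint $i\notin J$. Add $i$ to $J$. After at most $n$ additions $J$ is good. //

**Theorem 6.2.** Let $n\ge2$ be fixed and $k=\lfloor n/2\rfloor$. If $\Omega$ is given by $m$ inequalities and $D$ is symmetric, a randomized algorithm always returns an exact stationary point and uses $O(m^{1+k/2})$ expected operations.

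*proof.* A *trial* chooses a uniformly random $k$-element set $K\subseteq M$. If $F(K)\neq\emptyset$, it computes the lexicographically smallest and largest points of $F(K)$, which are vertices, and tests all subsets of their active sets for goodness. A trial costs $O(m)$ operations and finds at most $2^{n+1}$ good sets.

Every good set $I$ is found for at least one $K$. To see this, take a vertex $v$ of $F(I)$. Of the $n$ edges leaving $v$, at least $n-k$ increase lexicographically or at least $n-k$ decrease. Such a set of $n-k$ edges spans a face $F(K)$ with $|K|=k$, in which $v$ is lexicographically smallest or largest.

It follows that a trial finds a member of any prescribed family of $j$ good sets with probability at least $j/(2^{n+1}m^k)$.

Make $\ell=\lceil m^{k/2}\rceil$ independent trials. Start from the good set of least value found, or from any vertex if none was found, and apply Lemma 6.1 until a stationary point is reached. There can be $j$ or more improvements only if all trials missed the first $j$ good sets in order of value. The expected number of improvements is therefore at most

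$$\sum_{j\ge1}\exp\Big(-\frac{j\ell}{2^{n+1}m^k}\Big)\le\frac{2^{n+1}m^k}{\ell}=O(m^{k/2}).$$

This gives the bound. The final point and its multipliers are affine functions of $b$. As in Lemma 4.3, setting the infinitesimals to zero gives a stationary point of the original problem. //

## 7. Remarks

(i) Take $p^i=a^i$ and $d=f(w)$ in (3.1), and let a solution have $x$-part $z$ in the relative interior of a face $F$. Then $x=(z+tw)/(1+t)$ lies in $wF$ and satisfies $-f(x)\in F^*$. This is the correspondence between (3.1) and Yamamoto's system. The end returned by our algorithm need not belong to the same path as $e^0$. To keep the benefit of a good starting point, one can run the two algorithms alternately and stop when either does.

(ii) For even $n\ge4$ the bound (1.2) is impossible if all stationary points are required. Let $\Omega$ be a product of $n/2$ regular polygons centered at the origin, each with $\lfloor 2m/n\rfloor$ sides, and let $f(x)=-x$. All $\Theta(m^{n/2})$ vertices maximize the Euclidean norm, so all are stationary.

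(iii) The exponent in Theorem 6.2 can be lowered when $n\ge4$ and the given constraints satisfy (3.2). Let $\delta>0$ and $m\le S\le m^k$. After $O(S^{1+\delta})$ operations of preprocessing, two kinds of query take $O(m^{1+\delta}/S^{1/k})$ operations each: solving a linear program over $\Omega$ with $O(1)$ additional constraints [18], and listing the constraints active at a point of $\Omega$ [1]. Section 6 uses $\Omega$ only through an expected $O(m^{k/2})$ such queries. The choice $S=m^{k(k+2)/(2k+2)}$ therefore gives $O(m^{k(k+2)/(2k+2)+\delta})$ expected operations for every fixed $\delta>0$. For $n=5$ this is $O(m^{4/3+\delta})$.

(iv) The implied constants grow rapidly with $n$, and we claim nothing when $n$ is part of the input. We have proved no lower bound for arbitrary algorithms. It remains open whether the exponent $\lfloor n/2\rfloor$ can be lowered for odd $n\ge5$ and nonsymmetric $D$. The first case is whether a subquadratic algorithm exists for $n=5$.
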